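# Universal approximation of slow dynamics via Hebbian plasticity in a random quadratic network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the high-dimensional system, with Gaussian linear and quadratic couplings, in which Fournier, Spallanzani and Urbani observed that a sinusoidal input and Hebbian plasticity can leave behind a limit cycle. We prove that with richer periodic inputs their protocol is universal. Fix the network parameters, with non-zero quadratic couplings, a smooth flow on a closed manifold, and an accuracy. For every sufficiently small playback speed there is a strong, fast stimulus, independent of the couplings, that teaches this flow to the network. Once stimulus and plasticity are halted, after a large whole number of periods, a large network settles with high probability on a stable manifold that carries the target flow to the given accuracy. The slowdown is necessary: at fixed parameters, stimuli built from finitely many patterns cannot teach arbitrarily fast rhythms. For a sinusoidal input, in a joint limit of strong fast drive and slow plasticity, we also prove that the limit cycle phase exists and compute its boundary and its period.

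**Introduction –** Can a recurrent network acquire a prescribed rhythm through a local synaptic rule, with a periodic stimulus as its only guide? Fournier, Spallanzani and Urbani [1] studied this question in a solvable random model. Integrating its dynamical mean field theory numerically, they found a phase in which a sinusoidal input and Hebbian plasticity leave the network on a limit cycle, whose period differs from that of the input. They asked whether this effect can be used to learn cycles chosen in advance, what richer stimuli can achieve, and how the phase depends on the parameters.

There is reason to doubt that much can be learned. The Hebb rule is instantaneous and symmetric, so on its own it produces a gradient flow. Any sustained motion has to come from the random couplings. The stimulus does not know these couplings, and no error signal reports on them.

In this work we prove that, in the model of [1], the protocol can nevertheless learn any smooth flow on a closed manifold, up to a small error and a slowdown. Only the stimulus is designed. The reason is that the response of the random couplings lags behind the stimulus, so that the symmetric rule stores a causal association. We derive the resulting learning law and invert it. The same analysis gives a speed limit, and the phase diagram for strong, fast sinusoidal drive with slow plasticity. All statements concern single samples of large finite size, over infinite time.

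**Related literature –** Chaos in random networks, its suppression by periodic inputs, and its freezing by Hebbian plasticity were analyzed in [2], [3] and [4]. The class of models used here was developed in [5, 6]. Apart from [1], the closest work is that of Wakhloo, Clark and Abbott [7]. They found long-lived oscillations under ongoing plasticity, traced them to complex outlier eigenvalues created jointly by the Hebbian and random couplings, and used this to prescribe oscillations. Our learning law is a non-linear counterpart of their mechanism.

Other routes to prescribed dynamics use an error signal [8], delayed asymmetric synapses [9], or a connectivity computed offline [10, 11]. The effect of correlations between low-rank and random couplings was studied in [12]. Realizing arbitrary vector fields on invariant manifolds is a method due to Poláčik [13], applied to networks with freely chosen weights by Vakulenko [14]. We also use the stabilized quadratization of Cai and Pogudin [15]. The new point is that a blind stimulus and the Hebb rule can write the required connectivity into an unknown random network.

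**The model –** On $\mathbb R^N$ we set $\langle x,y\rangle=x\cdot y/N$, $|x|^2=\langle x,x\rangle$ and $(x\otimes y)v=x\langle y,v\rangle$. The model of [1] reads
$$
\dot x=-\hat\mu(|x|^2)\,x+f(x)+Ax+h(t),\qquad p\,\dot A=-A+k\,x\otimes x, \tag{1}
$$
with $\hat\mu(z)=1+z+z^2$, $k,p>0$, $A(0)=0$ and $x(0)$ standard Gaussian. The random field, written $g\,r$ in [1], is
$$
f_i(x)=\sqrt{\frac{\gamma_1}{N}}\sum_j J_{ij}x_j+\frac{\sqrt{\gamma_2}}{N}\sum_{j,l}J_{ijl}x_jx_l ,
$$
where the $J$'s are independent standard Gaussians, $\gamma_1=g^2g_1^2$ and $\gamma_2=2g^2g_2^2$. Thus $\mathbb E f_i(x)f_j(y)=\delta_{ij}K(\langle x,y\rangle)$ with $K(z)=\gamma_1z+\gamma_2z^2$.

"With high probability" (w.h.p.) means that the probability of failure is exponentially small in $N$, all other quantities being fixed.

**The learning protocol –** Let $\xi_1,\dots,\xi_n$ be any orthonormal patterns independent of $f$. We identify their span $V$ with $\mathbb R^n$.

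*Stimulation phase: $t\le T$ –* The system (1) receives the input $h(t)=\sum_a h_a(t)\xi_a$.

*Memorization phase: $t>T$ –* The input is removed and $A$ stays equal to $A(T)$. We call the resulting autonomous system the *frozen network*.

**Dynamical order parameters –** Let $\Pi$ be the orthogonal projection on $V$, and $\mathbb S$ the unit sphere of $V$. Our order parameter is the direction of the overlaps with the patterns,
$$u=\Pi x/|\Pi x|\in\mathbb S .$$
We write $P_u$ for the orthogonal projection on the tangent space $V\cap u^\perp$.

A *memory sphere* is a stable invariant $C^1$ manifold of the frozen network, mapped diffeomorphically onto $\mathbb S$ by $u$, such that the actual trajectory $x(t)$, $t>T$, converges exponentially to a trajectory on it.

**Universality –** Our main result is the following. All proofs are in the end matter.

**Theorem 1.** *Fix $\gamma_1\ge0$ and $\gamma_2,k,p>0$. Let $F$ be a smooth vector field on a smooth closed manifold $M\subset\mathbb R^d$, and let $\epsilon>0$. There exist $n>d$ and $\nu_0>0$ such that, for every speed $\nu\in(0,\nu_0]$, there are trigonometric polynomials $h_1,\dots,h_n$ of a common period $\tau$, a gain $b$ and a time $T_0$, all independent of $N$ and of the couplings, with the following property. W.h.p., for every $T\in\tau\mathbb N$ with $T\ge T_0$:*

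1. *There are a $C^1$ embedding $\psi:M\to\mathbb R^N$ and a vector field $\tilde F$ on $M$, with $\|\tilde F-F\|_{C^1}\le\epsilon$, such that $\psi$ maps the solutions of $\dot m=\nu\tilde F(m)$ to solutions of the frozen network.*
2. *The linear readout $\mathcal O(x)=b\,(\langle\xi_a,x\rangle)_{a\le d}$ satisfies $|\mathcal O(\psi(m))-m|\le\epsilon$ on $M$.*
3. *The manifold $\psi(M)$ is stable. The actual trajectory $x(t)$ converges exponentially to a trajectory on it, and so does every trajectory of the frozen network that starts within distance $1/8$ of it.*

The network parameters used in [1], for which the untrained system is reported to be chaotic, are allowed. The target can be a cycle, several coexisting cycles, or a flow with a hyperbolic strange attractor, which survives a small $C^1$ error. The quadratic couplings matter: when $\gamma_2=0$, the direction of $x$ in the frozen network just follows a linear flow.

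**Corollary.** *(a) Let $\phi:\mathbb R\to\mathbb R^d$ be smooth and $1$-periodic, and let $\epsilon>0$. For parameters as in Theorem 1 and every small enough $\nu$, the protocol can lead w.h.p. to a stable limit cycle whose period satisfies $|\nu T^*-1|\le\epsilon$. On this cycle, with a suitable origin of time, $|\mathcal O(x(t))-\phi(t/T^*)|\le\epsilon$ for all $t$.*

*(b) The constant $\nu_0$ can be chosen so that, when $(g,k)$ is replaced by $(s^3g,s^2k)$ with $s\ge1$, Theorem 1 holds for all $\nu\le s^4\nu_0$.*

So any waveform can be learned at any frequency, provided that disorder and plasticity are both strong enough.

**The learning law –** Let $n\ge2$. Call a smooth periodic curve $\zeta$ in $V$ *admissible* if it never vanishes and $\overline{\zeta\otimes\zeta}=\mathrm{Id}_V$, where the bar is the average over a period. The synaptic average of a function $X$ of time is
$$[X]_t=\frac1p\int_{-\infty}^te^{-(t-s)/p}X(s)\,ds .$$
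For a large amplitude $R$, set $\lambda=kR^2$ and define $\rho>0$ by $\hat\mu(\rho^2)=\lambda$, so that $\rho\asymp R^{1/2}$. With $\Sigma=[(\zeta\otimes\zeta)(R^4\,\cdot)]_0$, we use the stimulus
$$
h=\dot z+\big(\hat\mu(|z|^2)-\lambda\big)z,\qquad z(t)=R\,\Sigma^{-1/2}\zeta(R^4t). \tag{2}
$$

**Theorem 2.** *Let $\gamma_2>0$, let $\zeta$ be admissible and let $R$ be large. W.h.p., for every halting time $T\ge Cp\log R$ that is a multiple of the period of $z$, the frozen network has a memory sphere on which*
$$
\dot u=\frac{\gamma_2\rho}{R^3}\Big(P_uQ_\zeta(u)+O(R^{-1/2})\Big), \tag{3}
$$
*where*
$$
Q_\zeta(u)=\overline{\;\zeta(s)\int_{-\infty}^s e^{-\int_{s'}^s|\zeta|^4}\,\langle\zeta(s'),u\rangle^2\,ds'\;}. \tag{4}
$$
*The error is in the $C^1$ norm, and the constants do not depend on $N$ or $R$.*

Equation (4) has the form of a timing-dependent rule: a state that resembles the stimulus at time $s'$ is pushed towards what came just after. During stimulation, the activity contains a delayed copy of the random field evaluated on the stimulus, and the Hebb rule associates this copy with the current pattern. During recall, the same random field is evaluated on the state. The overlap of the two fields is the covariance $K$, which does not depend on the sample. This is why the stimulus can be blind.

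To invert (4), note that flipping the sign of $\zeta$ on a set of times changes neither $\overline{\zeta\otimes\zeta}$ nor the inner integral. Hence $Q_\zeta$ is linear in these signs, and we store the target in them.

**A speed limit –** The restriction on $\nu$ in Theorem 1 cannot be removed.

**Theorem 3.** *There is $c_*>0$, depending only on $\gamma_1,\gamma_2,k,p$, with the following property. Fix any $n$ and $h_{\max}$. W.h.p., for every stimulus with values in $V$ and $|h|\le h_{\max}$, and every $T$, each non-constant periodic solution $y$ of the frozen network has period*
$$T^*\ge c_*\big(1+\max_t|y(t)|^2\big).$$

**Phase diagram for sinusoidal drive –** The input of [1] is $h_i(t)=I\cos(\omega t+\theta_i)$, with independent uniform phases. For a sinusoid $Q_\zeta$ vanishes, and the rotation comes at the next order from the linear couplings. We treat the regime
$$
\omega=\omega_0q^2,\qquad p=p_0q,\qquad I^2=2q\,(q^4+\omega^2),\qquad q\to\infty, \tag{5}
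$$
with $\omega_0,p_0,k>0$ fixed. Here $q$ is asymptotically the value of $|x|^2$ under stimulation.

**Theorem 4.** *Let $\gamma_1>0$ and $\gamma_2\ge0$. In the regime (5), for large $q$, w.h.p. and for every $T\ge Cp\log q$, the frozen network has a memory circle. Its angle obeys, for some $\varphi_0$ and with an error in $C^1$,*
$$
\dot\varphi=\Omega-\Delta\sin2(\varphi-\varphi_0)+o(\Omega),\qquad \Omega=\frac{\gamma_1\omega}{q^4+\omega^2},\qquad \Delta=\frac{kq}{4\omega p}.
$$
*Let $k_c=8\gamma_1p\,\omega^2/I^2$, which is independent of $q$. If $k<k_c$, the circle is a stable limit cycle of period*
$$T^*=\frac{2\pi\,(1+o(1))}{\Omega\sqrt{1-(k/k_c)^2}} .$$
*If $k>k_c$, the network converges to a fixed point.*

In this regime, too much plasticity destroys the rhythm. The synapses give slightly more weight to the last phase of the stimulus, and this anisotropy pins the rotation.

**Discussion –** We showed that in the model (1), a symmetric Hebb rule with no error signal can learn any sufficiently slow flow on a closed manifold, to any accuracy. The disorder supplies both the non-linearity and the direction of time.

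The construction is asymptotic. The stimuli are finely tuned, their amplitude is of order $\nu^{-2}$, and we have not estimated how large $n$ and $N$ must be. Theorem 4 does not cover the moderate values of $I$ and $\omega$ simulated in [1]. We have also not treated a delay between the halting of the input and of plasticity, or the $\tanh$ network of [2]. It would be interesting to know whether that network is universal too.

# End Matter

Constants $C,c>0$, and those in $O(\cdot)$, may depend on the fixed parameters and on $\zeta$, but never on $N$ or $R$. We write $\Pi^\perp=\mathrm{Id}-\Pi$ and $f^\perp=\Pi^\perp f$. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$.

## I. Typical samples

Set $W_0=V$ and $W_{j+1}=W_j+\operatorname{span}f^\perp(W_j)$. Since $f$ is quadratic, $\dim W_3$ is bounded in terms of $n$.

**Lemma 1.** *For every $\eta>0$, the following hold w.h.p.*

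*(a) $|x(0)|\le2$, and the linear and bilinear parts of $f$ have norms bounded in terms of $\gamma_1,\gamma_2$ only.*

*(b) All coefficients of the polynomial $\langle f^\perp(v),f^\perp(v')\rangle-K(\langle v,v'\rangle)$ on $V\times V$ are at most $\eta$ in absolute value.*

*(c) The linear and bilinear parts of $\Pi f$, restricted to $W_3$, have norm at most $\eta$.*

*Proof.* (a) The supremum of $\sum J_{ijl}a_ib_jc_l$ over Euclidean unit vectors is at most four times its maximum over a $1/4$-net. This is a maximum of at most $9^{3N}$ standard Gaussians, hence $O(\sqrt N)$ w.h.p. The linear part is treated in the same way, and the bound on $x(0)$ is standard.

(b) The coefficients of $f|_V$ are finitely many Gaussian vectors with i.i.d. entries. Their Gram matrix concentrates around its mean, and their projections on $V$ concentrate at zero.

(c) The components of $f$ are i.i.d. Gaussian fields, so $\Pi f$ and $f^\perp$ are independent given $V$. Condition on $f^\perp$, which fixes $W_3$. In orthonormal bases, $\Pi f|_{W_3}$ then has boundedly many coefficients, each a centered Gaussian of variance $O(1/N)$. ∎

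The rest of the argument is deterministic, on this event. The tolerance $\eta$ is chosen after $R$, so small that all terms carrying a factor $\eta$ are below $R^{-10}$, together with their derivatives in $u$. We omit those terms.

## II. The stimulation phase

The first lemma says that a large approximate solution attracts the true one.

**Lemma 2.** *Let $f$ satisfy the bounds of Lemma 1(a). Let $cR\le|x_*(t)|\le CR$ for all $t\in\mathbb R$, and put $A_*=k[x_*\otimes x_*]_t$. Suppose that for $t\ge t_0$ the pair $(x_*,A_*)$ solves the first equation of (1) up to a residual of norm at most $\delta\in[R^{-5},R]$. If $R$ is large and $|x(t_0)|,\|A(t_0)\|_{\rm HS}\le R^3$, then for $t\ge t_0+Cp\log R$,*
$$|x-x_*|\le C\delta R^{-4},\qquad \|A-A_*\|_{\rm HS}\le C\delta R^{-3}.$$
*The constants are uniform for $p$ bounded away from zero.*

*Proof.* Put $e=x-x_*$, $\mathcal D=\|A-A_*\|_{\rm HS}$ and $Z=R^4+|x|^4$. With $\mu=\hat\mu(|x|^2)$ and $\mu_*=\hat\mu(|x_*|^2)$,
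$$\langle\mu x-\mu_*x_*,e\rangle=\tfrac12(\mu+\mu_*)|e|^2+\tfrac12(\mu-\mu_*)(|x|^2-|x_*|^2)\ge cZ|e|^2 .$$
The terms $\langle e,f(x)-f(x_*)\rangle$ and $\langle e,A_*e\rangle$ are at most $CR^{-2}Z|e|^2$. Since $Ax-A_*x_*=(A-A_*)x+A_*e$, we get
$$\tfrac12\tfrac{d}{dt}|e|^2\le-cZ|e|^2+(|x|\mathcal D+\delta)|e| .$$
The plasticity equation gives
$$\tfrac p2\tfrac d{dt}\mathcal D^2\le-\mathcal D^2+k(|x|+|x_*|)|e|\mathcal D .$$
By Young's inequality and $(|x|+|x_*|)^2\le CZR^{-2}$,
$$
\tfrac d{dt}|e|^2\le-cZ|e|^2+CR^{-2}\mathcal D^2+C\delta^2R^{-4},\qquad p\,\tfrac d{dt}\mathcal D^2\le-\mathcal D^2+CR^{-2}Z|e|^2. \tag{6}
$$
For a small constant $c_1$, the function $\mathcal L=|e|^2+c_1pR^2\mathcal D^2$ therefore obeys $\dot{\mathcal L}\le-\mathcal L/(2p)+C\delta^2R^{-4}$. Initially $\mathcal L\le CpR^8$, so $\mathcal L\le Cp\,\delta^2R^{-4}$ after a time $Cp\log R$. This is the bound on $\mathcal D$. After a further time $p$, the first inequality in (6) gives the bound on $e$, because $pe^{-cR^4p}\le CR^{-4}$. ∎

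We now build the approximate solution. For a periodic curve $z(t)\in V$ with $|z|\asymp R$, define
$$
w(t)=\int_{-\infty}^te^{-\int_s^t\hat\mu(|z|^2)}f^\perp(z(s))\,ds,\qquad x_*=z+w,\qquad B_t=k[z\otimes w]_t . \tag{7}
$$
Then $w\in W_1\cap V^\perp$, $|w|\le CR^{-2}$, $\|B_t\|\le CR^{-1}$, and
$$
A_*=k[z\otimes z]_t+B_t+B_t^{\mathsf T}+O(R^{-4}). \tag{8}
$$
For $h=\dot z+(\hat\mu(|z|^2)-\lambda)z$, the residual of $x_*$ in (1) is
$$
\big(\hat\mu(|z|^2+|w|^2)-\hat\mu(|z|^2)\big)x_*+\big(f^\perp(z)-f(x_*)\big)-(A_*-\lambda\Pi)x_* . \tag{9}
$$
By Lemma 1(a,c), the first two terms are $O(R^{-1})$.

## III. The memorization phase

We need a version of the classical graph transform with constants independent of the dimension. Derivatives on $\mathbb S$ are covariant.

**Lemma 3.** *Consider a smooth system $\dot u=\alpha(u,v)$, $\dot v=\beta(u,v)$, with $u\in\mathbb S$ and $v$ in the closed unit ball of a Euclidean space. Suppose that the symmetric part of $\partial_v\beta$ is at most $-\Gamma<0$, that $|\beta(u,0)|\le\delta$, and that*
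$$\delta,\ \|\partial_u\alpha\|,\ \|\partial_v\alpha\|,\ \|\partial_u\beta\|\le\Gamma/10 .$$
*Then the domain is forward invariant and contains an invariant $C^1$ graph $v=\sigma(u)$ with*
$$|\sigma|\le\delta/\Gamma,\qquad \|D\sigma\|\le 2L/\Gamma,\qquad L=\sup_{|v|\le\delta/\Gamma}\|\partial_u\beta\| .$$
*Along every trajectory, $e^{\Gamma t/2}|v-\sigma(u)|$ is non-increasing.*

*Proof.* We have $\frac d{dt}|v|\le-\Gamma|v|+\delta$, so the regions $|v|\le1$ and $|v|\le\delta/\Gamma$ are forward invariant. Transport the graph $v=0$ by the flow. As long as it is a graph $\sigma_t$, it solves
$$\partial_t\sigma_t+D\sigma_t\,\alpha(u,\sigma_t)=\beta(u,\sigma_t).$$
Along trajectories, its slope $\mathsf S=D\sigma_t$ obeys
$$\dot{\mathsf S}=\partial_u\beta+\partial_v\beta\,\mathsf S-\mathsf S(\partial_u\alpha+\partial_v\alpha\,\mathsf S).$$
While $\|\mathsf S\|\le1$, this gives $\frac d{dt}\|\mathsf S\|\le L-\frac45\Gamma\|\mathsf S\|$. Hence $\|\mathsf S\|\le2L/\Gamma\le1/5$. The map $u(0)\mapsto u(t)$ thus remains a local diffeomorphism homotopic to the identity, and so a diffeomorphism. The graph therefore exists for all $t$.

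Along trajectories, $\partial_t\sigma_t$ solves the linear equation with matrix $\partial_v\beta-\mathsf S\,\partial_v\alpha$, so it decays exponentially. Likewise $D^2\sigma_t$ solves a linear equation with bounded forcing and with damping at least $\Gamma-\Gamma/10-2\Gamma/5>0$, so it stays bounded. Hence $\sigma_t$ converges in $C^1$ to an invariant graph $\sigma$. The last claim follows from
$$\tfrac d{dt}(v-\sigma)=\beta(u,v)-\beta(u,\sigma)-D\sigma\,\big(\alpha(u,v)-\alpha(u,\sigma)\big).\qquad∎$$

**Proposition 4.** *Let $A=\lambda\Pi+B+B^{\mathsf T}+E$, where $B=\Pi B\Pi^\perp$, the range of $B^{\mathsf T}$ lies in $W_1$, $\|B\|\le C\rho^{-2}$ and $\|E\|\le C\rho^{-6}$. For large $\rho$, the frozen network has a stable invariant $C^1$ sphere parametrized by $u$, on which $x=\rho u+O(\rho^{-2})$ and*
$$
\dot u=P_u\Big(Eu+\frac{Bf(\rho u)}{\lambda\rho}\Big)+O_{C^1}\big(\|B\|\rho^{-6}+\|E\|\rho^{-3}+\rho^{-11}\big). \tag{10}
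$$
*Every solution starting with $|\Pi x|\ge\rho-\frac14$ and $|\Pi^\perp x|\le\frac14$ converges exponentially to a solution on this sphere, and their initial directions differ by $O(\rho^{-2})$.*

*Proof.* Let $\mathcal F$ be the vector field of the frozen network.

*Step 1: an approximately invariant sphere.* For $w\in V^\perp$ with $|w|\le1$, put $a(w)=\sqrt{\rho^2-|w|^2}$ and
$$\mathcal T(u,w)=\lambda^{-1}\big(f^\perp(a(w)u+w)+a(w)B^{\mathsf T}u\big).$$
Define $w_0=0$ and $w_{j+1}(u)=\mathcal T(u,w_j(u))\in W_{j+1}$. The map $\mathcal T$ and its $u$-derivatives are $O(\rho^{-2})$, while derivatives involving $w$ are $O(\rho^{-3})$. Hence $\|w_{j+1}-w_j\|_{C^2}\le C\rho^{-2-3j}$ for $j\le3$, and in $C^2$,
$$w_3=\lambda^{-1}f^\perp(\rho u)+O(\rho^{-5}),\qquad a_0:=a(w_3)=\rho+O(\rho^{-5}). \tag{11}$$
The point $y_0=a_0u+w_3$ lies in $W_3$ and has norm $\rho$. Therefore
$$
\mathcal F(y_0)=\lambda(w_4-w_3)+\Pi f(y_0)+Bw_3+Ey_0 . \tag{12}
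$$
The term $\Pi f(y_0)$ is negligible by Lemma 1(c). So $\|\mathcal F(y_0)\|_{C^1}\le C\delta$, where $\delta=\|B\|\rho^{-2}+\|E\|\rho+\rho^{-7}$.

*Step 2: an exactly invariant sphere.* Write $x=au+w$ with $a=|\Pi x|$ and $w\in V^\perp$. Set $Y=(a,w)$, $Y_0(u)=(a_0,w_3)$ and $v=Y-Y_0(u)$. Put
$$\mathcal F_1(x)=f(x)+(B+B^{\mathsf T}+E)x,\qquad H(Y)=-\hat\mu(|Y|^2)Y+\lambda(a,0).$$
The frozen network becomes $\dot u=\alpha$, $\dot v=\beta$, with
$$\alpha=a^{-1}P_u\mathcal F_1,\qquad \beta=H(Y_0+v)+\big(\langle u,\mathcal F_1\rangle,\Pi^\perp\mathcal F_1\big)-DY_0\,\alpha .$$
On $|v|\le1$, the field $\mathcal F_1$ and its first two derivatives are $O(\rho^2)$, $O(\rho)$ and $O(1)$. Also $DH=O(\rho^4)$, $D^2H=O(\rho^3)$ and $\|Y_0-(\rho,0)\|_{C^2}=O(\rho^{-2})$. It follows that
$$\partial_u\alpha=O(\rho),\qquad \partial_v\alpha,\ \partial_u\partial_v\alpha=O(1),\qquad \partial_u\beta=O(\rho^2),\qquad \partial_u\partial_v\beta=O(\rho),$$
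$$\partial_v\beta=\operatorname{diag}\big(-2\rho^2\hat\mu'(\rho^2),\,-\lambda\,\mathrm{Id}\big)+O(\rho^3).$$
By Step 1, $\|\beta(\cdot,0)\|_{C^1}\le C\delta$. Lemma 3 applies with $\Gamma=\rho^4/2$ and $L\le C\delta+C\rho\,\delta\rho^{-4}$, and gives $\|\sigma\|_{C^1}\le C\delta\rho^{-4}$.

The field $\tilde\alpha(u)=\alpha(u,\sigma(u))$ thus differs from $\alpha(u,0)=a_0^{-1}P_u\mathcal F(y_0)$ by $O(\delta\rho^{-4})$ in $C^1$. Since $P_u$ annihilates $w_4-w_3$, Eqs. (11) and (12) give (10).

*Step 3: attraction.* While $a\ge\rho+\frac14$ and $|w|\le\frac14$,
$$\tfrac d{dt}|w|\le-a^4|w|+Ca^2,\qquad \dot a\le-(a^4-\rho^4)a+Ca^2\le-a^4/8,\qquad|\dot u|\le Ca .$$
So the bound $|w|\le\frac14$ persists, and $a$ reaches $\rho+\frac14$ in a time $O(\rho^{-3})$. Meanwhile $u$ moves by at most $C\int_\rho^\infty a^{-3}da=O(\rho^{-2})$. The region $|a-\rho|\le\frac14$, $|w|\le\frac14$ lies in $|v|\le1$.

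Restart the clock there, and let $d_0$ be the initial value of $|v-\sigma(u)|$. Then $|\dot u-\tilde\alpha(u)|\le Cd_0e^{-\Gamma t/2}$. The flow $\Psi_t$ of $\tilde\alpha$ has Lipschitz constant at most $e^{|t|}$. Hence $\Psi_{-t}(u(t))$ converges to some $u_\infty$, and
$$|u(t)-\Psi_t(u_\infty)|\le Cd_0\Gamma^{-1}e^{(2-\Gamma/2)t}.$$
This proves stability and the last claim. ∎

## IV. Derivation of the learning law

*Proof of Theorem 2.* For a bounded periodic $X$, integration by parts gives $[X(R^4\,\cdot)]_t=\overline X+O(R^{-4})$. Thus $\Sigma=\mathrm{Id}_V+O(R^{-4})$ and $k[z\otimes z]_t=\lambda\Pi+O(R^{-2})$. At multiples of the period, $k[z\otimes z]_t=\lambda\Pi$ exactly, by the definition of $\Sigma$.

By (8), $\|A_*-\lambda\Pi\|\le CR^{-1}$, so the residual (9) is $O(1)$. Lemma 2 gives
$$A(T)=\lambda\Pi+B_T+B_T^{\mathsf T}+E,\qquad\|E\|\le CR^{-3},\qquad x(T)=R\,\zeta(0)+O(R^{-2}).$$
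Since $R\asymp\rho^2$, Proposition 4 applies and $x(T)$ lies in the region it attracts. On the sphere,
$$\dot u=(\lambda\rho)^{-1}P_uB_Tf(\rho u)+O_{C^1}(R^{-3}).$$
By (7) and Lemma 1(b),
$$B_Tf(\rho u)=k\Big[z(t)\int_{-\infty}^te^{-\int_s^t\hat\mu(|z|^2)}K\big(\rho\langle z(s),u\rangle\big)\,ds\Big]_T .$$
Here $\hat\mu(|z|^2)=R^4(|\zeta|^4+O(R^{-2}))$ and $K(\rho\langle z,u\rangle)=\gamma_2\rho^2R^2(\langle\zeta,u\rangle^2+O(R^{-3/2}))$. Rescaling time by $R^4$, we find
$$B_Tf(\rho u)=k\gamma_2\rho^2R^{-1}\big(Q_\zeta(u)+O(R^{-3/2})\big),$$
as polynomials in $u$. Dividing by $\lambda\rho=kR^2\rho$ gives (3). ∎

## V. Design of the stimulus

We first show that every quadratic map can be written into the network, up to a positive factor.

**Lemma 5.** *Let $n\ge2$, let $Q:\mathbb R^n\to\mathbb R^n$ be homogeneous quadratic, and let $u_*\in\mathbb S$. There are $a_Q>0$ and admissible trigonometric polynomials $\zeta_j$ with $Q_{\zeta_j}\to a_QQ$ and $\zeta_j(0)\to\sqrt n\,u_*$.*

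*Proof.* Formula (4) makes sense for measurable periodic curves with $|\zeta|$ bounded above and away from zero. For a fixed period and fixed bounds, it is continuous under almost everywhere convergence.

Let $\mathcal V$ consist of the $n^2$ vectors $\sqrt n\,\xi_i$ and $\sqrt{n/2}\,(\xi_i\pm\xi_l)$, $i<l$. They have norm $\sqrt n$, the average of $v\otimes v$ over $\mathcal V$ is the identity, and the forms $\langle v,u\rangle^2$ span all quadratic forms.

Concatenate all ordered pairs $(v,v')\in\mathcal V^2$. Let $\zeta^0$ be the right-continuous periodic step curve that spends a time $t_1$ on each entry of this list. Then $\overline{\zeta^0\otimes\zeta^0}=\mathrm{Id}_V$. Consider the quadratic maps
$$\mathsf q_s(u)=\zeta^0(s)\int_{-\infty}^se^{-n^2(s-s')}\langle\zeta^0(s'),u\rangle^2ds' .$$
At the switch from $v$ to $v'$, $\mathsf q_s(u)$ tends to $n^{-2}v'\langle v,u\rangle^2$ as $t_1\to\infty$. These limits span all homogeneous quadratic maps. Fix $t_1$ so large that the $\mathsf q_s$ span them too.

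The linear map $\chi\mapsto\overline{\chi\mathsf q}$, defined on bounded periodic functions, is then onto. Indeed, a linear functional vanishing on its range vanishes on almost every $\mathsf q_s$, and by right continuity on all of them. So $\overline{\chi\mathsf q}=a_QQ$ for some $a_Q>0$ and some $\chi$ with $|\chi|\le1$.

Approximate $\chi$ weakly by step functions $\chi_j$ with values $\pm1$. The curves $\chi_j\zeta^0$ have the same norm, covariance and inner integral in (4) as $\zeta^0$. Hence
$$Q_{\chi_j\zeta^0}=\overline{\chi_j\mathsf q}\to a_QQ .$$

Finally, modify $\chi_j\zeta^0$ on a set of small measure into a continuous curve on the sphere of radius $\sqrt n$, equal to $\sqrt n\,u_*$ at $s=0$. Approximate this curve uniformly by a trigonometric polynomial, and multiply by the inverse square root of its covariance. The result is admissible, and these operations change $Q_\zeta$ as little as we wish. ∎

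A closed invariant $C^1$ manifold is *normally attracting* if, for some $t>0$ and at each of its points, the linearized time-$t$ flow acts on the normal quotient space with a norm smaller than both $1$ and its least stretching factor on the tangent space. We use the persistence theorem [16, 17]. It states that every sufficiently $C^1$-close vector field has a $C^1$-close normally attracting manifold. This manifold is stable, and each orbit starting in a fixed neighborhood converges exponentially to an orbit on it.

**Lemma 6.** *Given $M,F,\epsilon$, there are $n>d$, $\ell>0$, a homogeneous quadratic map $Q$ of $\mathbb R^n$, a $C^1$-open neighborhood $\mathcal U$ of the field $P_uQ(u)$, and an open set $U\subset\mathbb S$, with the following property. Each field in $\mathcal U$ has a stable invariant $C^1$ manifold $\psi_0(M)\subset U$, uniformly away from the boundary of $U$, and each orbit starting in $U$ converges exponentially to an orbit on it. The induced field on $M$ is $\epsilon$-close to $F$ in $C^1$, and $|(u_1,\dots,u_d)/\ell-m|\le\epsilon/2$ at $u=\psi_0(m)$.*

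*Proof.* *A polynomial field.* Let $\pi$ be the nearest-point projection onto $M$. For large $\Lambda$, $M$ is normally attracting for the field $F(\pi X)-\Lambda(X-\pi X)$, defined near $M$. Approximate this field in $C^1$ by a polynomial field $\mathcal P$ of degree at most $D$, with $D\ge2$. By persistence, $\mathcal P$ has a normally attracting manifold as close to $M$ as we wish.

*A quadratic field.* This step follows [15]. Introduce variables $Y_{\mathbf j}$ for the multi-indices with $1\le|\mathbf j|\le D$, and put $Y_{\mathbf 0}=1$ and $X_i=Y_{\mathbf e_i}$. Let $l_i(Y)$ be the affine function obtained from $\mathcal P_i$ by replacing each $X^{\mathbf j}$ with $Y_{\mathbf j}$. For each $\mathbf j$ choose an index $i'$ with $j_{i'}\ge1$, and set
$$\dot Y_{\mathbf j}=\mathcal Q_{\mathbf j}(Y):=\sum_{i:\,j_i\ge1}j_i\,Y_{\mathbf j-\mathbf e_i}\,l_i(Y)-\Lambda'\big(Y_{\mathbf j}-X_{i'}Y_{\mathbf j-\mathbf e_{i'}}\big).$$
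This field has degree at most two. The graph $Y_{\mathbf j}=X^{\mathbf j}$ is invariant and carries $\dot X=\mathcal P(X)$.

The deviations $\varepsilon_{\mathbf j}=Y_{\mathbf j}-X^{\mathbf j}$ obey
$$\dot\varepsilon_{\mathbf j}=-\Lambda'(\varepsilon_{\mathbf j}-X_{i'}\varepsilon_{\mathbf j-\mathbf e_{i'}})+O(|\varepsilon|),$$
where the last term does not depend on $\Lambda'$. The leading matrix is triangular with respect to the degree. In a norm whose weights decrease fast enough with the degree, $\varepsilon$ therefore contracts at a rate at least $\Lambda'/2-C$, for bounded $X$. For large $\Lambda'$, the lift of the invariant manifold of $\mathcal P$ is thus normally attracting for $\mathcal Q$.

*A field on the sphere.* Let $n-1$ be the number of variables, with the $X_i$ listed first. For $u=(u',u_n)$ define the homogeneous quadratic map
$$Q(u)=\big(\ell\,u_n^2\,\mathcal Q(u'/(\ell u_n)),\,0\big).$$
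In the chart $Y=u'/(\ell u_n)$ of the hemisphere $u_n>0$, the equation $\dot u=P_uQ(u)$ reads
$$\dot Y=u_n\mathcal Q(Y),\qquad u_n=(1+\ell^2|Y|^2)^{-1/2}.$$
As $\ell\to0$, this field tends to $\mathcal Q$ and $u'/\ell$ tends to $Y$, in $C^1$ on compact sets. Fix $\ell$ small and apply persistence again.

All these manifolds are mapped diffeomorphically onto $M$ by the smooth map $Y\mapsto\pi(X)$. We take $\psi_0$ to be its inverse. The induced field is the derivative of that map applied to the vector field at $\psi_0(m)$. It is $C^1$, and depends continuously in $C^1$ on the field and on $\psi_0$. So it is as close to $F$ as we wish. ∎

*Proof of Theorem 1.* Take $Q,\ell,\mathcal U,U$ from Lemma 6. By Lemma 5, there is an admissible trigonometric polynomial $\zeta$ with $a_Q^{-1}P_uQ_\zeta\in\mathcal U$ and $\zeta(0)/|\zeta(0)|\in U$. The stimulus (2) is then a trigonometric polynomial.

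Put $\nu(R)=a_Q\gamma_2\rho/R^3$. By Theorem 2, for all $R\ge R_0$ the field on the memory sphere, divided by $\nu(R)$, lies in $\mathcal U$. The function $\nu(R)$ is continuous and tends to zero, so it takes every value in $(0,\nu(R_0)]$.

Let $\psi$ be the lift of $\psi_0$ to the memory sphere. This gives claim 1. Claim 2 holds with $b=1/(\ell\rho)$, because $x=\rho u+O(\rho^{-2})$ on the sphere. For claim 3, the state $x(T)$ and the points within $1/8$ of $\psi(M)$ lie in the region attracted in Proposition 4. For large $R$, the solutions on the sphere to which they converge start in $U$. ∎

*Proof of the Corollary.* (a) Apply Theorem 1, with a smaller accuracy $\epsilon'$, to the circle $M=\{(\phi(s),\cos2\pi s,\sin2\pi s)\}$ and $F=\partial_s$. Keep the first $d$ readouts. Then $\dot s=\nu(1+O(\epsilon'))$, so $\psi(M)$ is a periodic orbit with $\nu T^*=1+O(\epsilon')$. If $s(0)=0$, the function $s(t)-t/T^*$ is periodic and $O(\epsilon')$.

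(b) Substitute $x=s\tilde x$, $t=s^{-4}\tilde t$ and $A=s^4\tilde A$. This gives (1) with the original $\gamma_2$ and $k$, with $\gamma_1/s^2$ and $s^4p$ in place of $\gamma_1$ and $p$, and with $\hat\mu(z)=s^{-4}+s^{-2}z+z^2$. Sections II–IV use only an upper bound on $\gamma_1$, a lower bound on $p$, and the fact that the lower coefficients of $\hat\mu$ lie in $[0,1]$. So $R_0$, and a positive lower bound on $\nu(R_0)$, can be chosen independently of $s$. ∎

## VI. Proof of the speed limit

In this section, constants depend only on $\gamma_1,\gamma_2,k,p$.

*Bounds on the synapses.* Let $\Theta$ be $\Pi^\perp$ or the identity, and let $\mathcal L=|\Theta x|^2+\frac pk\|\Theta A\|_{\rm HS}^2$. During stimulation,
$$\tfrac12\dot{\mathcal L}=-\hat\mu|\Theta x|^2-\tfrac1k\|\Theta A\|_{\rm HS}^2+\langle\Theta x,f+\Theta h\rangle+2\langle\Theta x,\Theta Ax\rangle .$$
We have $|f|^2\le C\hat\mu$ and $2k|x|^2|\Theta x|^2\le\frac14\hat\mu|\Theta x|^2+C$. Young's inequality then gives $\dot{\mathcal L}\le-c\mathcal L+C(1+|\Theta h|^2)$. Since $\Pi^\perp h=0$,
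$$\|\Pi^\perp A\|\le C,\qquad\|A\|\le C(1+h_{\max}).$$

Let $y$ be a non-constant periodic solution of the frozen network, and let $a_+$ and $a_-$ be the maximum and minimum of $|y|$. At the maximum, $\hat\mu(a_+^2)\le\|A\|+C(1+a_+)$. So $a_+$ is bounded in terms of $h_{\max}$, and we can choose $\eta$ in advance so that $\eta a_+^3\le1$.

*Small orbits.* Since $A$ is symmetric, $\dot y=-\nabla\Phi(y)+f(y)$, where $2\Phi(y)=\int_0^{|y|^2}\hat\mu-\langle y,Ay\rangle$. Integrating over a period,
$$\|\dot y\|_{L^2}^2=\int\langle\dot y,f(y)\rangle . \tag{13}$$
For $T^*$-periodic functions, Wirtinger's inequality gives
$$\Big|\int\langle\dot X_1,X_2\rangle\Big|\le\frac{T^*}{2\pi}\|\dot X_1\|_{L^2}\|\dot X_2\|_{L^2}. \tag{14}$$
Hence $T^*\ge c/(1+a_+)$, a bound of Yorke's type [18]. This proves Theorem 3 when $a_+$ is below any fixed constant.

*Large orbits.* Let $a_+$ be large. We may assume $T^*\le c_1a_+^2$ for a small constant $c_1$, since otherwise there is nothing to prove.

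By (13), $\|\dot y\|_{L^2}^2\le\|f(y)\|_{L^2}^2\le Cc_1a_+^6$. Since $\dot\Phi=\langle f-\dot y,\dot y\rangle$, the oscillation of $\Phi$ along the orbit is at most $Cc_1a_+^6$. At the extrema of $|y|$,
$$2\Phi+\tfrac12|y|^4+\tfrac23|y|^6=\langle y,\nabla\Phi\rangle=\langle y,f(y)\rangle=O(a_+^3).$$
Thus $a_+^6-a_-^6\le Cc_1a_+^6+Ca_+^3$, and so $a_-\ge a_+/2$.

Write $y=\kappa+w$ with $\kappa=\Pi y$. The equation $\dot w=-\hat\mu w+f^\perp(y)+\Pi^\perp Ay$ gives $|w|\le Ca_+^{-2}$. Differentiating it gives $\ddot w=-\hat\mu\dot w+O(a_+|\dot y|)$. Pairing with $\dot w$ and integrating, we get $\|\dot w\|_{L^2}\le Ca_+^{-3}\|\dot y\|_{L^2}$. Consequently
$$\big\|\tfrac d{dt}\big(f(y)-f(\kappa)\big)\big\|_{L^2}\le Ca_+^{-2}\|\dot y\|_{L^2}.$$
Now split (13) as
$$\|\dot y\|_{L^2}^2=\int\langle\dot y,f(y)-f(\kappa)\rangle+\int\langle\dot w,f(\kappa)\rangle+\int\langle\dot\kappa,\Pi f(\kappa)\rangle .$$
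Apply (14) to each term, using Lemma 1(c) for the last. We obtain $1\le CT^*(a_+^{-2}+\eta a_+)\le2CT^*a_+^{-2}$, which proves Theorem 3. ∎

## VII. The sinusoidal drive

Let $V$ be spanned by the vectors $(\sqrt2\cos\theta_i)_i$ and $(-\sqrt2\sin\theta_i)_i$, which are orthonormal up to $\eta$ w.h.p. Orthonormalizing them and identifying $V$ with $\mathbb C$, we have $h=Ie^{i\omega t}/\sqrt2$ up to a negligible term.

*The entrained orbit.* Take $z=\sqrt2Re^{i(\omega t+\vartheta)}$, $\lambda=kR^2$, $\mu=\hat\mu(2R^2)$, and $w$ as in (7). By Lemma 1(b), $|w(t)|^2$ equals, up to a negligible term, the deterministic constant
$$w_R^2=\int_0^\infty\!\!\int_0^\infty e^{-\mu(s+s')}K\big(2R^2\cos\omega(s-s')\big)\,ds\,ds'=O(R^{-4}).$$
Put $\mu_1=\hat\mu(2R^2+w_R^2)$, and choose $R$ and $\vartheta$ so that $h=(i\omega+\mu_1-\lambda)z$. By (5) and continuity, this is possible with $2R^2=q(1+o(1))$.

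The synaptic average multiplies $e^{ij\omega t}$ by $(1+ij\omega p)^{-1}$, which is $O(R^{-6})$ for $j\ne0$. So $k[z\otimes z]_t=\lambda\Pi+S_t$, where $S_t$ is symmetric on $V$ with eigenvalues
$$\pm\lambda(1+4\omega^2p^2)^{-1/2}=\pm\Delta(1+o(1))=O(R^{-4}).$$
The linear part of $f$ contributes to $w$ a term $w_{\rm lin}=O(R^{-3})$ of frequency $\omega$. The quadratic part contributes only the frequencies $0$ and $2\omega$. Hence
$$B_t=k\,\overline{z\otimes w_{\rm lin}}+O(R^{-7})=O(R^{-2}).$$
The residual of $x_*$ is (9) minus $(\mu_1-\mu)z$, and is now $O(R^{-1})$. After a time $Cp\log R$, Lemma 2 gives $|x-x_*|\le CR^{-5}$ and $\|A-A_*\|\le CR^{-4}$.

*A sharper bound inside $V$.* Let $\kappa=\Pi x$. The pair $(\kappa,\Pi A\Pi)$ solves (1) in $V$, with $f=0$ and with the input
$$\tilde h=h-\big(\hat\mu(|x|^2)-\hat\mu(|\kappa|^2)\big)\kappa+\Pi f(x)+\Pi A\Pi^\perp x .$$
Since $|\Pi^\perp x|^2=w_R^2+O(R^{-7})$, the subtracted term is $(\mu_1-\mu)z+O(R^{-4})$. By Lemma 1(a,c), $\Pi f(x)=O(R^{-4})$. Also $\Pi A\Pi^\perp x=O(R^{-4})$. So
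$$\tilde h=\dot z+(\mu-\lambda)z+O(R^{-4}).$$
The residual of $z$ in this reduced system is $-S_tz+O(R^{-4})=O(R^{-3})$. A second use of Lemma 2 gives $\Pi A\Pi=\lambda\Pi+S_t+O(R^{-6})$.

*The phase equation.* Proposition 4 applies with $\|B\|=O(\rho^{-4})$ and $\|E\|=O(\rho^{-8})$, and $x(T)$ lies in the region it attracts. The error in (10) is $O(\rho^{-10})=o(\Omega)$, since $\Omega\asymp R^{-4}\asymp\rho^{-8}$.

The first term of (10) is $P_uS_Tu+O(R^{-6})$. For $u=e^{i\varphi}$ it contributes $-\Delta\sin2(\varphi-\varphi_0)+o(\Omega)$ to $\dot\varphi$, where $e^{i\varphi_0}$ is a top eigenvector of $S_T$. For the second term, Lemma 1(b) gives
$$\frac{B_Tf(\rho u)}{\lambda\rho}=\frac{\gamma_1}{R^2}\;\overline{z(t)\int_0^\infty e^{-\mu s}\langle z(t-s),u\rangle\,ds}+o(\Omega)=\frac{\gamma_1u}{\mu-i\omega}+o(\Omega).$$
Its tangential component is $\Omega(1+o(1))$. This proves the phase equation.

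Finally, $\Delta/\Omega=k/k_c$. If $k<k_c$, then $\dot\varphi>0$ on the whole circle, and
$$T^*=\int_0^{2\pi}\frac{d\varphi}{\dot\varphi}=\frac{2\pi\,(1+o(1))}{\sqrt{\Omega^2-\Delta^2}} .$$
If $k>k_c$, then $\dot\varphi$ changes sign, so every orbit on the circle converges to a fixed point. This proves Theorem 4. ∎
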